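# Multiplier Bounds and Convergence of the Proximal Alternating Direction Method for Semi-Definite Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Ghanem solve semi-definite rank minimization by a proximal Alternating Direction Method (ADM). Their convergence theorem assumes that the Lagrange multiplier stays bounded. For rank minimization over a compact convex semi-algebraic set, which covers sensor network localization, we prove that this assumption always holds, with no constraint qualification. For a general convex loss we use a transversality condition on the data, which every real-valued loss satisfies. Under it, the multiplier is $O(k^{1/3})$ and the mean stationarity residual is $O(k^{-1/3})$. If the loss is also semi-algebraic, every cluster point of the low-rank variable is stationary. For every choice of parameters, a scalar example attains both rates, and its iterates converge to a pair that is not a KKT point. We then add a reset step. Under transversality it acts finitely often and keeps the multiplier bounded, and for semi-algebraic losses the whole sequence then converges to a KKT point.

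**Keywords:** Semidefinite Rank Minimization, MPEC, Proximal ADM, Bounded Multipliers, Iteration Complexity, Sensor Network Localization

## 1 Introduction

This paper concerns the rank regularized problem

$$\min_{0\preceq X\preceq\kappa I}\ g(\mathcal A(X)-b)+\lambda\operatorname{rank}(X).\tag{1}$$

Here $\lambda,\kappa>0$, the matrix $X$ is symmetric of order $n$, $\mathcal A$ is a linear map into $\mathbb R^m$, and $g$ is proper, lower semi-continuous and convex. We assume throughout that the objective is finite at some admissible $X$. We say that (1) is in *constraint form* when $g$ is the indicator function of a closed convex set.

Yuan and Ghanem (2016a) rewrite (1) as a Mathematical Program with Equilibrium Constraints (MPEC) and apply a proximal ADM with a scalar multiplier $\pi_k$. Their main theorem gives convergence to a KKT point if $\pi_k$ is bounded. Since $\pi_k$ is a multiple of the sum of all past constraint violations, this hypothesis already asks the violations to be summable. It concerns the run of the algorithm, and we replace it by hypotheses on the data.

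**Challenges and Contributions:** Three difficulties arise.

**(a)** The MPEC violates Robinson's constraint qualification at every feasible point (Ding, Sun, and Ye 2014), so the usual bounds on multipliers are unavailable. We prove that in constraint form the multiplier is nevertheless bounded whenever the constraint set is semi-algebraic (Theorem 1). This includes the localization model for which the method was designed.

**(b)** For other losses the multiplier can diverge, even when $n=1$ and $g$ is linear (Theorem 4). We analyze such runs under a transversality condition (T), which is automatic for real-valued $g$. The unmodified method reaches stationarity residual $\epsilon$ in $O(\epsilon^{-3})$ iterations, and this exponent is sharp. For semi-algebraic $g$, all cluster points of $X^k$ are stationary (Theorem 2).

**(c)** When the multiplier diverges, the limit pair can fail the KKT conditions. We add a reset step that prevents this. Under (T), for semi-algebraic $g$, the modified method converges to a KKT point with bounded multipliers (Theorem 3).

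None of these results restricts the penalty or the proximal parameter.

**Organization and Notations:** Section 2 gives background. Section 3 states the convergence results, Section 4 treats two examples, and Section 5 concludes. Proofs are in the supplementary material at the end. We write $\|\cdot\|$ for the Frobenius norm, $\mathbb S_+$ for the positive semi-definite cone, $N_S$ for the normal cone of a convex set $S$, and $P(X)$ for the orthogonal projector onto $\ker X$. We put $\Omega=\{0\preceq X\preceq\kappa I\}$ and $\mathcal V=\{0\preceq V\preceq I\}$.

## 2 Preliminaries and Related Work

### 2.1 Preliminaries

Sensor network localization in $\mathbb R^{n_0}$ leads to

$$\min_{X\in\Omega}\ \lambda\operatorname{rank}(X)\quad\text{s.t.}\quad X_{11}=I_{n_0},\quad\|\mathcal B(X)-\chi\|_q\le\delta.\tag{2}$$

The block $X_{11}$ is the leading block of order $n_0$, the linear map $\mathcal B$ lists squared distances, $\chi$ contains their measurements, and $q\in\{1,2,\infty\}$. This is (1) in constraint form with a semi-algebraic set.

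Let $f(X)=g(\mathcal A(X)-b)$ if $X\preceq\kappa I$, and $f(X)=+\infty$ otherwise. Let $h$ equal $f$ on $\mathbb S_+$ and $+\infty$ elsewhere, and let $\mathcal D$ be the closure of $\operatorname{dom}f$. Several results use the condition

$$X\in\mathcal D\cap\mathbb S_+,\quad G\in N_{\mathcal D}(X),\quad GX=0\quad\Longrightarrow\quad G=0.\tag{T}$$

The symmetric matrices with $GX=0$ form the normal space at $X$ of the fixed-rank manifold. Thus (T) says that $\mathcal D$ meets these manifolds transversally.

**Proposition 1.** *For a feasible problem, (T) holds in each of these cases:*

*(a) $g$ is real-valued;*

*(b) $\operatorname{dom}g$ is semi-algebraic and $b$ lies outside a certain null set;*

*(c) the problem is (2), $\kappa>1$, and $\delta>0$ lies outside a finite set determined by the other data.*

*Proof.* See Part G of the supplement. □

### 2.2 Related Work

We review penalty methods for rank problems first, and multiplier methods second.

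Exact penalties that preserve global minimizers were developed by Bi and Pan (2016), Liu, Bi, and Pan (2018), and Qian, Pan, and Liu (2021). Such results do not bound the multiplier along a run of a local method. Shen and Mitchell (2017) apply alternating minimization to a penalized form of the same MPEC. They also exhibit stationary points of the penalized problems whose limit is not a KKT point. Theorem 4 produces such a limit from an actual run of the ADM. For vector analogues of the method, see Yuan and Ghanem (2016b).

The Lagrangian framework of Bolte, Sabach, and Teboulle (2018) assumes bounded sequences and a regular constraint map. Lin et al. (2026) obtain bounded multipliers and $O(\epsilon^{-2})$ complexity for nonsmooth ADMM, with linear coupling, a large penalty and a subtransversality condition. Hou, Peng, and Ding (2026) keep semi-definite complementarity inside nonconvex subproblems and prove that feasible cluster points are M-stationary under AM-regularity. These results do not cover the bilinear scheme studied here. Table 1 compares our results with the one guarantee that we know for it.

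Table 1: Guarantees for the proximal ADM.

| Result | Hypothesis | Conclusion |
|---|---|---|
| Yuan and Ghanem (2016a) | $\pi_k$ bounded | convergence to a KKT point |
| Theorem 1(a) | constraint form, semi-algebraic | $\pi_k$ bounded |
| Theorem 1(b) | constraint form, (T) | $\pi_k$ bounded, convergence to a KKT point |
| Theorem 2(a) | (T) | sharp rates for multiplier and residual |
| Theorem 2(b) | (T), semi-algebraic | cluster points of $X^k$ stationary |
| Theorem 3 (with resets) | (T), semi-algebraic | $\pi_k$ bounded, convergence to a KKT point |

## 3 The Optimization Algorithm and Its Convergence

### 3.1 Equivalent MPEC Reformulation

Problem (1) is equivalent to the following MPEC (Ding, Sun, and Ye 2014; Yuan and Ghanem 2016a):

$$\min_{X,\ V\in\mathcal V}\ h(X)+\lambda\operatorname{tr}(I-V)\quad\text{s.t.}\quad\langle V,X\rangle=0.$$

A pair $(X,V)$ is a *KKT point* if, for some $\pi$,

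$$0\in\partial h(X)+\pi V,\qquad\lambda I-\pi X\in N_{\mathcal V}(V),\qquad\langle V,X\rangle=0.\tag{3}$$

For $X\in\Omega$ define the residual

$$R(X)=\inf\{\|GX\|:G\in\partial f(X)\},$$

and call $X$ *stationary* if $R(X)=0$. Let $\vartheta=0$ in constraint form and $\vartheta=1$ otherwise.

**Lemma 1.** *Assume (T). Then $\partial h=\partial f+N_{\mathbb S_+}$, and there is a constant $C$ with*

$$\|G\|\le C(\vartheta+\|GX\|)\qquad(X\in\Omega,\ G\in\partial f(X)).\tag{4}$$

*The residual $R$ is lower semi-continuous on $\Omega$. A pair $(X,V)$ is a KKT point if and only if $X$ is stationary and $V=P(X)$.*

*Proof.* See Part A. □

### 3.2 Proximal ADM Optimization Framework

Fix any $\alpha,\mu>0$. The augmented Lagrangian is

$$\mathcal L(X,V,\pi)=h(X)+\lambda\operatorname{tr}(I-V)+\pi\langle V,X\rangle+\tfrac\alpha2\langle V,X\rangle^2.$$

Algorithm 1 is the method of Yuan and Ghanem, with the $V$-step in closed form. The projection $\Pi_{\mathcal V}$ clips eigenvalues to $[0,1]$.

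> **Algorithm 1.**
>
> (S.0) Choose $X^0\in\Omega$, $V^0\in\mathcal V$, $\pi_0\ge0$. The *standard start* is $(0,I,0)$.
>
> (S.1) $X^{k+1}=\arg\min_X\ \mathcal L(X,V^k,\pi_k)+\frac\mu2\|X-X^k\|^2$.
>
> (S.2) With $\rho_k=\pi_k+\alpha\langle V^k,X^{k+1}\rangle$ and $L_k=\mu+\alpha\|X^{k+1}\|^2$, set
> $$V^{k+1}=\Pi_{\mathcal V}\big(V^k+(\lambda I-\rho_kX^{k+1})/L_k\big).$$
>
> (S.3) $\pi_{k+1}=\pi_k+\alpha\langle V^{k+1},X^{k+1}\rangle$. Increase $k$ and return to (S.1).

**Theorem 0** (Yuan and Ghanem 2016a, Theorem 1). *For the standard start, boundedness of $(\pi_k)$ implies that the iterates converge to a KKT point.*

Their argument rests on the Kurdyka-Łojasiewicz inequality. Our first result shows that the hypothesis is superfluous for semi-algebraic or transversal constraints. *Finite length* means $\sum_k(\|X^{k+1}-X^k\|+\|V^{k+1}-V^k\|)<\infty$.

**Theorem 1. Bounded multipliers in constraint form.** *Let $g$ be the indicator of a closed convex set $D$, and run Algorithm 1.*

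*(a) If $D$ is semi-algebraic, then $(\pi_k)$ is bounded and every cluster point of $(X^k,V^k)$ is a KKT point.*

*(b) If (T) holds, with $D$ not necessarily semi-algebraic, then $(\pi_k)$ is bounded and $(X^k,V^k)$ converges with finite length to a KKT point $(X^*,V^*)$. Moreover, $\operatorname{rank}X^k=\operatorname{rank}X^*$ for all large $k$.*

*Proof.* See Part C. □

For the standard start, part (a) and Theorem 0 together give convergence of the whole sequence for every semi-algebraic $D$. This consequence is our only use of Theorem 0.

The next result allows the multiplier to diverge.

**Theorem 2. Convergence for general losses.** *Assume (T), and run Algorithm 1.*

*(a) We have $\langle V^k,X^k\rangle\to0$ and*

$$\pi_k=O(k^{1/3}),\qquad\frac1k\sum_{j=1}^kR(X^j)=O(k^{-1/3}).$$

*(b) If $g$ is semi-algebraic, then $(\bar X,P(\bar X))$ is a KKT point for every cluster point $\bar X$ of $(X^k)$. If some cluster point is an isolated stationary point, then $(X^k)$ converges.*

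*(c) If $g$ is semi-algebraic, then for almost every symmetric $\Gamma$ the problem with $f+\langle\Gamma,\cdot\rangle$ in place of $f$ has finitely many stationary points. For that problem $(X^k)$ converges from every start.*

*Proof.* See Part D. □

To keep the multiplier bounded, we treat small positive eigenvalues separately.

> **Algorithm 2.** Run Algorithm 1 with one change. If $X^{k+1}$ has an eigenvalue $\sigma>0$ with $\pi_k\sigma<2\lambda$, replace (S.2) and (S.3) by a *reset*. Let $V^{k+1}$ be the orthogonal projector onto the span of all eigenvectors whose eigenvalues satisfy $\pi_k\sigma<2\lambda$, including $\sigma=0$, and set $\pi_{k+1}=2\pi_k+1$.

Weights obtained by thresholding the spectrum are familiar from multi-stage convex relaxation (Bi, Pan, and Sun 2017). Here they are needed only finitely often.

**Theorem 3. Convergence of Algorithm 2.** *Assume (T). Then Algorithm 2 makes finitely many resets, $(\pi_k)$ is bounded, $\operatorname{rank}X^k$ is eventually constant, and $\sum_{k\ge1}R(X^k)^2<\infty$. Every cluster point of $(X^k,V^k)$ is a KKT point. If $g$ is semi-algebraic, the sequence converges with finite length. In constraint form it converges R-linearly, whether or not $g$ is semi-algebraic.*

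*Proof.* See Part E. □

### 3.3 Discussions

The proofs use a part of the decrease in the $V$-step that the usual proximal estimate discards. This part gains a factor $\sqrt{\pi_k}$ in the bound on the residual, which leads to the sharp exponent in Theorem 2. In Theorem 1(a), the role of a constraint qualification is played by a simple fact: along a semi-algebraic curve, a positive eigenvalue that tends to zero does so at a positive order.

The results have the following limits.

**(i)** Subproblems are solved exactly, and constants may depend on the instance and the run.

**(ii)** A KKT point need not have minimal rank. In constraint form, every feasible $X$ gives a KKT point $(X,P(X))$. The content of Theorem 1 is therefore the multiplier bound and the convergence.

**(iii)** For Algorithm 1, we do not prove that $(X^k)$ has a single limit when the multiplier diverges and the stationary points are not isolated.

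## 4 Analytical Examples

### 4.1 Sensor Network Localization

Consider any feasible instance of (2). By Theorem 1(a), Algorithm 1 has bounded multipliers, whatever the network and the measurements. Suppose also that $\kappa>1$ and that $\delta>0$ avoids the finite set in Proposition 1(c). Then Algorithm 1 converges with finite length and identifies the rank of its limit in finitely many steps, and Algorithm 2 converges R-linearly.

### 4.2 Convergence Behavior with a Linear Loss

Take $n=m=1$, $\mathcal A(x)=x$, $b=0$ and $g(z)=-\beta z$ with $\beta>0$. Condition (T) holds, and the KKT points are $(0,1)$ and $(\kappa,0)$.

**Theorem 4. Sharpness.** *For all $\lambda,\kappa,\alpha,\mu>0$ there is $\beta>0$ such that Algorithm 1, from the standard start, satisfies*

$$\pi_k\sim(3\alpha\lambda\beta k)^{1/3},\qquad R(X^k)\sim\lambda\beta/\pi_k,\qquad(X^k,V^k)\to(0,0).$$

*Proof.* See Part F. □

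Thus both exponents in Theorem 2(a) are optimal. The hypothesis of Theorem 0 cannot be deleted for general losses, and $P(\bar X)$ in Theorem 2(b) cannot be replaced by a cluster point of $V^k$.

## 5 Conclusions

The proximal ADM has bounded multipliers on all semi-algebraic problems in constraint form. For general losses under (T), the worst-case growth of the multiplier has order exactly $k^{1/3}$, and the mean residual still tends to zero. Under (T) and semi-algebraicity, finitely many resets restore convergence of the whole sequence to a KKT point.

## Supplementary Material

The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. Recall that $N_{\mathbb S_+}(X)=\{Z\preceq0:ZX=0\}$ and that $f$ is bounded below on $\Omega$.

### A. Basic Estimates

**Proof of Lemma 1.** Suppose the relative interior of $\operatorname{dom}f$ contains no positive definite matrix. Then some $G\ne0$ separates $\mathcal D$ from $\mathbb S_+$. At a common point $X$ we get $G\in N_{\mathcal D}(X)$ and $-G\in N_{\mathbb S_+}(X)$, contradicting (T). The sum rule now follows from Rockafellar (1970, Theorem 23.8).

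If (4) fails with $\vartheta=1$, there are $X_j\to X$ in $\Omega$ and $G_j\in\partial f(X_j)$ with $\|G_j\|\to\infty$, $G_j/\|G_j\|\to G$ and $GX=0$. For $Y\in\operatorname{dom}f$ we have $\langle G_j,Y-X_j\rangle\le f(Y)-\min_\Omega f$. Hence $G\in N_{\mathcal D}(X)$, contradicting (T). In constraint form $\partial f(X)$ is a cone, so scaling gives (4) with $\vartheta=0$.

By (4) and the closed graph of $\partial f$, the function $R$ is lower semi-continuous, and its infimum is attained when finite.

If (3) holds, then $VX=0$, so $V\preceq P(X)$. Testing the second inclusion with $P(X)$ gives $\operatorname{tr}(P(X)-V)\le0$, so $V=P(X)$. The first inclusion and the sum rule give $G\in\partial f(X)$ with $GX=0$. Conversely, such a $G$ equals $P(X)GP(X)$. For large $\pi$ we have $G+\pi P(X)\succeq0$, and $\lambda I-\pi X$ is negative on the range of $X$. Then (3) holds with $V=P(X)$. □

**Notation for one step.** Fix $k\ge1$. Write $X=X^{k+1}$, $V=V^{k+1}$, $\Delta X=X-X^k$, $\Delta V=V-V^k$, $P=P(X)$ and $Q=I-P$. We often omit the subscript $k$. The optimality conditions of the two subproblems are

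$$H:=-\rho V^k-\mu\Delta X\in\partial h(X),\qquad M:=\lambda I-\rho X-L\Delta V\in N_{\mathcal V}(V),\tag{5}$$

where $\mu\le L\le\bar L:=\mu+\alpha n\kappa^2$. Split $M=M_+-M_-$ into its positive and negative parts. Since $V$ maximizes $\langle M,\cdot\rangle$ on $\mathcal V$, and $M\preceq(\lambda+L)I$,

$$VM_+=M_+,\quad VM_-=0,\quad\|M_+\|\le C,\quad\|M_-\|\le C(1+\rho).\tag{6}$$

Define

$$r_k=\langle V,X\rangle,\qquad a_k=(\|\Delta X\|^2+\|\Delta V\|^2)^{1/2},\qquad d_k=a_k^2+\langle M_-,V^k\rangle,$$

$$e_k=\|V^kQ\|,\qquad w_k=\|V-P\|,\qquad\varepsilon_k=\mathcal L_{k+1}-f(X)-\lambda\operatorname{rank}X,$$

where $\mathcal L_k=\mathcal L(X^k,V^k,\pi_k)\ge\min_\Omega f$. The numbers $r,a,e,w$ are bounded and $a^2\le d$. Also $0\le\rho_k-\pi_k\le C$, $0\le\pi_{k+1}-\pi_k\le C$ and $|\pi_{k+1}-\rho_k|\le Ca_k$.

**Lemma 2.** *Every step of Algorithm 1 satisfies:*

*(i) $\mathcal L_{k+1}\le\mathcal L_k-cd+\alpha r^2$.*

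*(ii) $\rho r\le Cw$ and $w\le C(a+e)$.*

*(iii) $\rho\|VX-XV\|\le Ca$, $\ \rho\|\Delta V\,X\|\le C\sqrt{(1+\rho)d}$, and $\|HX\|\le\rho r+C\sqrt{(1+\rho)d}$.*

*(iv) $|\varepsilon_k|\le C(w+r)$ and $-C(1+\rho)(a+w+r)^2\le\varepsilon_k\le C(a+w+r)^2$.*

*(v) If $\rho X\succeq2\lambda Q$, then $\rho r\le Ca^2$ and $w\le Ca$.*

*Proof.* (i) Step (S.1) lowers $\mathcal L$ by at least $\frac\mu2\|\Delta X\|^2$. By (6), $\langle M,\Delta V\rangle=\langle M_+,I-V^k\rangle+\langle M_-,V^k\rangle$. So (S.2) changes $\mathcal L$ by

$$-\langle M,\Delta V\rangle-L\|\Delta V\|^2+\tfrac\alpha2\langle X,\Delta V\rangle^2\le-\langle M_-,V^k\rangle-\mu\|\Delta V\|^2.$$

Step (S.3) adds $\alpha r^2$.

(ii) By (5),

$$\lambda\operatorname{tr}(P-V)+\rho r=\langle M,P-V\rangle+L\langle\Delta V,P-V\rangle\le Law.\tag{7}$$

This gives $\rho r\le Cw$ and $\operatorname{tr}(P-V)\le Ca$. Now write $V-P=(V-PVP)-P(I-V)P$. The first term has norm at most $2\|VQ\|$. The matrix $P(I-V)P$ is positive semi-definite with trace $\operatorname{tr}(P-V)+\operatorname{tr}(VQ)$. Thus $w\le C(a+\|VQ\|)\le C(a+e)$.

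(iii) By (6), $M$ commutes with $V$. So $\rho(VX-XV)=-L(V\Delta V-\Delta V\,V)$, which gives the first bound. The second follows from

$$\rho\Delta V\,X=\Delta V(\lambda I-L\Delta V-M_+)-V^kM_-,\qquad\|V^kM_-\|^2\le\|M_-\|\langle M_-,V^k\rangle.$$

For the third, use $HX=-\rho VX+\rho\Delta V\,X-\mu\Delta X\,X$ and

$$\|VX\|^2=\|X^{1/2}VX^{1/2}\|^2+\tfrac12\|VX-XV\|^2\le r^2+\tfrac12\|VX-XV\|^2.$$

(iv) We have $\varepsilon_k=\lambda\operatorname{tr}(P-V)+\rho r+(\pi_{k+1}-\rho)r+\frac\alpha2r^2$. Part (ii) gives the first bound and (7) gives the upper bound. By (6),

$$\langle M,V-P\rangle=\langle M_+,Q\rangle+\langle M_-,P\rangle\le\|M_+\|\|VQ\|^2+\|M_-\|\|(I-V)P\|^2\le C(1+\rho)w^2.$$

With the identity in (7), this gives the lower bound.

(v) Put $\tau=\operatorname{tr}(QVQ)$. Then $\|VQ\|^2\le\tau$ and $2\lambda\tau\le\rho r$. Testing (5) with $PVP\in\mathcal V$ gives $\rho r-\lambda\tau\le2La\sqrt\tau$. Hence $\sqrt\tau\le2La/\lambda$, so $\rho r\le Ca^2$ and $e\le Ca$. Now apply (ii). □

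Under (T), Lemma 1 gives $G\in\partial f(X)$ with $GQ=HQ$. Since $\rho V^kQ=-GQ-\mu\Delta X\,Q$, inequality (4) yields

$$R(X)\le\|HX\|,\qquad\rho e\le C(\vartheta+\|HX\|+\|\Delta X\|).\tag{8}$$

This uses only step (S.1).

We also have $\|P(X^{k+1})-P(X^k)\|\le w_k+a_k+w_{k-1}$. Therefore

$$a_k\to0\ \text{ and }\ w_k\to0\quad\Longrightarrow\quad\operatorname{rank}X^k\text{ is eventually constant.}\tag{9}$$

We denote this constant by $p$.

**Lemma 3.** *(a) If $(\pi_k)$ is bounded, then $\sum r_k<\infty$ and $\sum d_k<\infty$. Every cluster point of $(X^k,V^k)$ satisfies (3) with $\pi=\lim\pi_k$.*

*(b) Assume (T) and $\pi_k\to\infty$. There is $K>0$ such that $\Phi_k=\mathcal L_k+K\vartheta/\pi_k$ satisfies, for large $k$,*

$$w_k+\rho_kr_k\le C(\vartheta/\rho_k+\sqrt{d_k}),\qquad\Phi_{k+1}\le\Phi_k-cd_k.\tag{10}$$

*In particular, $\sum d_k<\infty$, $w_k\to0$, and the rank is eventually constant.*

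*Proof.* (a) Step (S.3) gives $\sum r_k<\infty$, and then Lemma 2(i) gives $\sum d_k<\infty$. Pass to the limit in (5).

(b) By (8) and Lemma 2(ii),(iii), we have $\rho e\le C(\vartheta+e+\sqrt{\rho d})$. For large $\rho$ the term $Ce$ can be absorbed on the left. Lemma 2(ii) then gives the first part of (10).

Multiply $r\le C\vartheta/\rho^2+C\sqrt d/\rho$ by $r$ and use Young's inequality to get $\alpha r^2\le C\vartheta r/\rho^2+Cd/\rho^2$. For large $k$ we have $1/\pi_k-1/\pi_{k+1}\ge\alpha r/(2\rho^2)$. The second part of (10) follows from Lemma 2(i). The last assertions follow by summation and (9). □

### B. Semi-Algebraic Tools

We use the following standard facts (Bochnak, Coste, and Roy 1998; van den Dries 1998).

* A semi-algebraic family of nonempty sets has a semi-algebraic selection.
* A semi-algebraic function $\phi(t)$ is $C^1$ for small $t>0$. Either it vanishes there, or $\phi\sim c_0t^\nu$ with $c_0\ne0$ and $t\phi'/\phi\to\nu$. At infinity it grows at most polynomially.
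* The graph of a semi-algebraic function lies in the zero set of a nonzero polynomial.
* A semi-algebraic set splits into finitely many semi-algebraic $C^1$ manifolds on which a given semi-algebraic function is $C^1$. The critical values of a semi-algebraic $C^1$ map into $\mathbb R^m$ form a set of dimension less than $m$.

Write $\dot\phi=t\,d\phi/dt$. As $t\downarrow0$, we always have $\dot\phi=O(|\phi|)$. If $\phi$ is bounded, then $\dot\phi\to0$. If $\phi\to0$, then $\phi=O(|\dot\phi|)$.

Let $X(t)\in\Omega$ be a semi-algebraic curve. Select a semi-algebraic eigendecomposition $X=\sum\sigma_iu_iu_i^T$ with orthogonal matrix $U=(u_i)$. Put $\nu_i=\dot\sigma_i/\sigma_i$, with $\nu_i=0$ if $\sigma_i\equiv0$. The matrix $W=\dot UU^T$ is skew and tends to $0$, and

$$\dot X=\sum_i\nu_i\sigma_iu_iu_i^T+WX-XW.\tag{11}$$

Each $\nu_i$ converges. Its limit is positive if $0<\sigma_i\to0$, and zero otherwise. Put $B=W+\frac12\sum\nu_iu_iu_i^T$. Then $B$ is bounded and $\dot X=BX+XB^T$, so

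$$|\langle S,\dot X\rangle|\le2\|B\|\,\|SX\|\quad\text{for every symmetric }S.\tag{12}$$

Finally, if $\psi$ is convex and semi-algebraic and $S(t)\in\partial\psi(X(t))$, then $(\psi\circ X)'=\langle S,X'\rangle$ for small $t$. This *chain rule* follows by applying the subgradient inequality on both sides of $t$.

The next lemma is a matrix analogue of the Bochnak-Łojasiewicz and Łojasiewicz gradient inequalities.

**Lemma 4.** *Let $g$ be semi-algebraic, $\ell\in\mathbb R$ and $\sigma_0>0$. There are $C$ and $\theta\in[\frac12,1)$ such that, whenever $H\in\partial h(X)$ and $|h(X)-\ell|\le1/C$:*

*(a) $|h(X)-\ell|\le C\|HX\|$;*

*(b) $|h(X)-\ell|^\theta\le C\|HX\|$ if $X$ has no eigenvalue in $(0,\sigma_0)$.*

*Proof.* If (a) fails for every $C=1/t$, select a semi-algebraic curve $(X,H)$ on which $\phi=h(X)-\ell$ satisfies $\|HX\|<t|\phi|$ and $|\phi|\le t$. The chain rule and (12) give

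$$|\phi|=O(|\dot\phi|)=O(\|B\|\,\|HX\|)=O(t|\phi|),$$

a contradiction.

For (b), let $\xi(s)$ be the supremum of $s/\|HX\|$ over the pairs allowed in (b) with $|h(X)-\ell|=s$, or $0$ if there is none. By (a) it is finite for small $s$. Along any semi-algebraic curve of such pairs we have $B\to0$, so the same computation shows that $\xi$ cannot have a positive limit at $0$. Being semi-algebraic, it satisfies $\xi(s)\le Cs^{1-\theta}$ for some $\theta\in[\frac12,1)$. □

We also need a weighted form of a summation argument of Attouch and Bolte (2009).

**Lemma 5.** *Let $E_k,d_k\ge0$, let $m_k>0$ be nondecreasing, and let $0<\theta<1$. If $E_k-E_{k+1}\ge cd_k$ and $E_{k+1}^\theta\le Cm_k\sqrt{d_k}$ for large $k$, then $\sum\sqrt{d_k}/m_k<\infty$.*

*Proof.* We may assume $E_k>0$ for all large $k$, since otherwise $d_k$ eventually vanishes. Then $x_k=\sqrt{d_k}/m_k>0$, and concavity gives

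$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge c\,d_k/E_k^\theta\ge c\,x_k^2/x_{k-1}\ge c(2x_k-x_{k-1}).$$

Sum over $k$. □

### C. Proof of Theorem 1

**Part (a).** Here $h$ is the indicator of a compact convex semi-algebraic set. Define an *abstract step* to be a tuple

$$(X^-,V^-,X,V,\rho,L)\in(\Omega\times\mathcal V)^2\times[1,\infty)\times[\mu,\bar L]$$

that satisfies (5) with $X^-,V^-$ in place of $X^k,V^k$. Abstract steps form a semi-algebraic set, on which $r,a,d$ are semi-algebraic functions. Lemma 2(iii) holds for them, since its proof uses only (5).

Along a semi-algebraic curve of abstract steps, the chain rule gives $\langle H,\dot X\rangle=\langle M,\dot V\rangle=0$. That is,

$$\rho\langle V,\dot X\rangle=\langle\rho\Delta V-\mu\Delta X,\dot X\rangle,\qquad\langle\rho X-\lambda I,\dot V\rangle=-L\langle\Delta V,\dot V\rangle.\tag{13}$$

*Step 1. There is $C$ such that every abstract step with $\rho\ge C$ satisfies*

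$$r\le C\sqrt{d/\rho}.\tag{14}$$

Otherwise, select a curve with $\rho\ge1/t$ and $\sqrt{d/\rho}<tr$. By (13), (12) and Lemma 2(iii), we have $\langle V,\dot X\rangle=O(\sqrt{d/\rho})$. Also $\langle V,WX-XW\rangle=\operatorname{tr}(W(XV-VX))=O(a/\rho)$. With $v_i=u_i^TVu_i\ge0$, formula (11) gives

$$\sum_i\nu_i\sigma_iv_i=O(\sqrt{d/\rho}),\qquad\text{while}\qquad r=\sum_i\sigma_iv_i.$$

By (5) and (6),

$$\rho\sigma_iv_i=u_i^T(\lambda V-LV\Delta V-M_+)u_i\le\lambda v_i+La.$$

If $\sigma_i$ has a positive limit, then $\rho\sigma_i\to\infty$, so $\sigma_iv_i=O(a/\rho)$. For every other nonzero $\sigma_i$, the limit of $\nu_i$ is positive. Hence $r=O(\sqrt{d/\rho})=O(tr)$, which contradicts $r>0$.

*Step 2. Put $\Lambda=\lambda\operatorname{tr}(I-V)+\rho r$ and fix $\ell\in\mathbb R$. There are $C$ and $\theta\in[\frac12,1)$ such that every abstract step with $\rho\ge C$ and $|\Lambda-\ell|\le1/C$ satisfies*

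$$|\Lambda-\ell|^\theta\le C\rho^{3/2}\sqrt d.\tag{15}$$

Along any semi-algebraic curve of abstract steps, $\dot X$ and $\dot V$ tend to $0$. So (13) gives

$$|\dot\Lambda|\le o(1)\,\rho\sqrt d+|\dot\rho|\,r.\tag{16}$$

If $\rho\to\infty$ and $\Lambda\to\ell$ along the curve, then (14) and (16) give $|\Lambda-\ell|=O(\rho\sqrt d)$. By selection, as in Step 1, there is therefore $C_1\ge1$ such that $|\Lambda-\ell|\le C_1\rho\sqrt d$ whenever $\rho\ge C_1$ and $|\Lambda-\ell|\le1/C_1$.

For $0<s\le1/C_1$ and $\rho\ge C_1$, let $\xi(s,\rho)$ be the supremum of $s/(\rho\sqrt d)$ over the abstract steps with this $\rho$ and with $|\Lambda-\ell|=s$. Set $\xi=0$ if there is none. Then $\xi$ is semi-algebraic and $0\le\xi\le C_1$. For fixed $\rho$ we have $\xi(s,\rho)\to0$ as $s\to0$. Indeed, a positive limit would give a curve with constant $\rho$ and $|\Lambda-\ell|=t\ge c\rho\sqrt d$, contradicting (16).

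Let $F(s,\rho,\xi)$ be a nonzero polynomial, of degree $N_1$, that vanishes on the graph of $\xi$. For each large $\rho$ it is a nonzero polynomial in $(s,\xi)$. If $\xi(s,\rho)\sim c_0s^\nu$ with $c_0\ne0$ and $\nu>0$, two distinct monomials $s^i\xi^j$ of $F$ must have the same order in $s$. This forces $\nu\ge1/N_1$.

Thus $\sup_s\xi(s,\rho)s^{-1/N_1}$ is finite for large $\rho$. It is semi-algebraic in $\rho$, so it is eventually at most $\rho^{N_2}$ for some $N_2\ge1$. Interpolating with the bound $\xi\le C_1$ gives

$$\xi\le C_1\big(\rho^{N_2}s^{1/N_1}\big)^{1/(2N_2)}=C_1\rho^{1/2}s^{1/(2N_1N_2)}.$$

This is (15) with $\theta=1-1/(2N_1N_2)$.

*Step 3.* Suppose $\pi_k\to\infty$. By (14) and Lemma 2(i), $\mathcal L_k-\mathcal L_{k+1}\ge cd_k$ for large $k$. Let $\ell=\lim\mathcal L_k$ and $E_k=\mathcal L_k-\ell$. We have

$$|\mathcal L_{k+1}-\Lambda_k|\le C(a_kr_k+r_k^2)\le Cd_k\to0.$$

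So (15) gives $E_{k+1}^\theta\le C\pi_k^{3/2}\sqrt{d_k}$, and Lemma 5 shows that $\sqrt{d_k}/\pi_k^{3/2}$ is summable. By (14),

$$\log(\pi_{k+1}/\pi_k)\le\alpha r_k/\pi_k\le C\sqrt{d_k}/\pi_k^{3/2}.$$

This contradicts $\pi_k\to\infty$. Hence the nondecreasing sequence $(\pi_k)$ is bounded, and Lemma 3(a) applies.

**Part (b).** Now (T) holds, $\vartheta=0$, and $f(X^k)=0$ for $k\ge1$.

Suppose $\pi_k\to\infty$. Lemma 3(b) gives $w_k+r_k\le C\sqrt{d_k}\to0$ and $\varepsilon_k=\mathcal L_{k+1}-\lambda p$ for large $k$. By (10) and Lemma 2(iv), $\varepsilon_k$ decreases to $0$ and

$$\varepsilon_k\le Cd_k\le C(\varepsilon_{k-1}-\varepsilon_k).$$

So $\varepsilon_k$, $d_k$ and $r_k$ decay geometrically. Then $(\pi_k)$ is bounded, a contradiction.

Thus $\pi_k\to\bar\pi<\infty$. If $\bar\pi=0$, then all $r_k$ vanish, and Lemma 3(a) with (3) gives $V^k\to I$. Hence $X^k=0$ for large $k$, and (S.2) then gives $V^k=I$ for large $k$.

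Let $\bar\pi>0$. By (8) and Lemma 2(ii),(iii), we have $w_k\le C(r_k+\sqrt{d_k})\to0$. By (9) and Lemma 2(i),(iv), there is $k_0$ such that, for $k\ge k_0$,

$$cd_k\le\varepsilon_{k-1}-\varepsilon_k+\alpha r_k^2,\qquad|\varepsilon_k|\le C(d_k+r_k^2).$$

We use a weighted summation by parts, a device that Lin et al. (2026) also use to control dual ascent. Fix $j\ge k_0$ and $\zeta\in(0,1)$, and put $\omega_k=\zeta^{|k-j|}$. Since $|\omega_{k+1}-\omega_k|\le(\zeta^{-1}-1)\omega_k$,

$$c\sum_{k\ge k_0}\omega_kd_k\le\omega_{k_0}|\varepsilon_{k_0-1}|+C(\zeta^{-1}-1)\sum_{k\ge k_0}\omega_k(d_k+r_k^2)+\alpha\sum_{k\ge k_0}\omega_kr_k^2.$$

Choose $\zeta$, independently of $j$, with $C(\zeta^{-1}-1)\le c/2$. Then

$$\sqrt{d_j}\le C\Big(\zeta^{j/2}+\sum_k\zeta^{|k-j|/2}r_k\Big).$$

Since $\sum r_k<\infty$, summing over $j$ gives finite length. The limit is a KKT point by Lemma 3(a). Finally $P(X^k)\to V^*=P(X^*)$, which identifies the rank. □

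### D. Proof of Theorem 2

**Part (a).** In both cases of Lemma 3 we have $\sum d_j<\infty$ and $r_j\to0$. If $\pi_j\to\infty$, then (10) gives $\pi_{j+1}-\pi_j\le C(\pi_j^{-2}+d_j)$ for large $j$. The increments with $j<k$ and $\pi_j\ge k^{1/3}$ therefore sum to at most $Ck^{1/3}+C$. The earlier increments sum to at most $k^{1/3}+C$. Hence $\pi_k=O(k^{1/3})$.

By (8), Lemma 2(iii) and the Cauchy-Schwarz inequality,

$$\sum_{j=1}^{k-1}R(X^{j+1})\le\sum_{j=1}^{k-1}\Big(\rho_jr_j+C\sqrt{(1+\rho_j)d_j}\Big)\le C(1+\pi_k)^2+C\sqrt{k(1+\pi_k)}=O(k^{2/3}).$$

The remaining term $R(X^1)$ is finite by (S.1) and Lemma 1.

**Part (b).** For bounded multipliers, the first assertion follows from Lemmas 1 and 3(a). Suppose $\pi_k\to\infty$. Put $E_k=\Phi_k-\lim\Phi_k$ and $\ell=\lim\Phi_k-\lambda p$. By Lemma 2(iii),(iv) and (10), for large $k$,

$$|E_{k+1}-(f(X^{k+1})-\ell)|\le C(1/\pi_k+\sqrt{d_k}),\qquad\|H_kX^{k+1}\|\le C(1/\pi_k+\sqrt{\pi_kd_k}).\tag{17}$$

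In particular $f(X^k)\to\ell$. Lemma 4(a) then gives a constant $C_2$ with

$$E_{k+1}\le C_2\big(1/\pi_{k+1}+\sqrt{\pi_kd_k}\big)$$

for large $k$.

We claim that $\pi_kE_k$ is bounded. Suppose $k$ is large and $\pi_{k+1}E_{k+1}>2C_2$. Then $1/\pi_{k+1}<\sqrt{\pi_kd_k}$. So $E_{k+1}\le2C_2\sqrt{\pi_kd_k}$, and (10) gives $r_k\le C\sqrt{d_k/\pi_k}$. Consequently

$$\pi_{k+1}E_{k+1}-\pi_kE_k=\alpha r_kE_{k+1}-\pi_k(E_k-E_{k+1})\le(C-c\pi_k)d_k\le0.$$

Thus $\pi_{k+1}E_{k+1}\le\max(2C_2,\pi_kE_k)$, which proves the claim.

If $E_k=0$, then $d_k=0$. Otherwise the claim gives

$$\sqrt{\pi_k}\,d_k\le C(E_k-E_{k+1})/\sqrt{E_k}\le2C\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$

Hence $\sum\sqrt{\pi_k}\,d_k<\infty$.

Suppose a cluster point $\bar X$ has $R(\bar X)>0$. By lower semi-continuity, $R\ge c$ on the set $\mathcal U$ of points of $\Omega$ within some distance $2\eta>0$ of $\bar X$. For large $k$ with $X^{k+1}\in\mathcal U$, (8) and (17) give $\sqrt{\pi_kd_k}\ge c$. Then $a_k\le\sqrt{d_k}\le C\sqrt{\pi_k}\,d_k$. So the steps that end in $\mathcal U$ have finite total length.

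By part (a), infinitely many iterates lie outside $\mathcal U$. Infinitely many also lie within $\eta$ of $\bar X$. Each passage from the former to the latter contains steps ending in $\mathcal U$ of total length at least $\eta$. This is a contradiction. So $\bar X$ is stationary, and Lemma 1 gives the KKT point.

Whether or not $(\pi_k)$ is bounded, we have $a_k\to0$, so the set of cluster points is connected. This gives the second assertion.

**Part (c).** A linear term can be included in $g$ and $\mathcal A$, and it does not affect (T). Split $\operatorname{dom}h$ into finitely many semi-algebraic manifolds $\mathcal M$ on which $f$ is $C^1$. A normal to a convex set is orthogonal to every manifold in that set through the same point. A symmetric $S$ with $SX=0$ is a difference of two elements of $N_{\mathbb S_+}(X)$. So, for any manifold $\mathcal M\subseteq\Omega$,

$$X\in\mathcal M,\ SX=0\quad\Longrightarrow\quad S\perp T_X\mathcal M.\tag{18}$$

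If $X\in\mathcal M$ is stationary for $f+\langle\Gamma,\cdot\rangle$, then (18) and the chain rule give $\Gamma\in-\nabla_{\mathcal M}f(X)+(T_X\mathcal M)^\perp$. The pairs $(X,\Gamma)$ satisfying this inclusion form a semi-algebraic set of dimension $n(n+1)/2$. Its fiber over almost every $\Gamma$ is therefore finite. Now apply (b). □

### E. Proof of Theorem 3

**Finitely many resets.** Suppose there are infinitely many. Then $\pi_k\to\infty$. We have $\pi_kr_k\le C$ at every step, by Lemma 2(ii) or by the definition of a reset. Thus $r_k\to0$ and $\mathcal L_{k+1}\le f(X^{k+1})+C$. With $s_k=\langle V^k,X^{k+1}\rangle$, step (S.1) gives

$$f(X^{k+1})+\pi_ks_k\le\mathcal L_k.\tag{19}$$

So a reset raises $\mathcal L_k$ by at most $C$. An ordinary step raises it by at most $r_k(\pi_{k+1}-\pi_k)$. In both cases the increase is at most $o(1)(\pi_{k+1}-\pi_k)$. Hence $\mathcal L_k=o(\pi_k)$, and (19) gives $s_k\to0$. Since $\|V^kX^{k+1}\|^2\le\kappa s_k$, inequality (8) yields $e_k\le C(1/\rho_k+\sqrt{s_k})\to0$.

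Put $\eta=\frac12\min(1,\lambda/\bar L)$. In an ordinary step, replacing $V^k$ by $PV^kP$ in the argument of $\Pi_{\mathcal V}$, with $\rho_k$ and $L_k$ fixed, changes the output by at most $2e_k$. The new argument commutes with $P$ and is at least $(\lambda/\bar L)I$ on $\ker X^{k+1}$. Its projection is therefore $\succeq2\eta P$. So, for large $k$,

$$u^TV^{k+1}u\ge\eta\quad\text{for all unit vectors }u\in\ker X^{k+1}.$$

After a reset, this inequality holds on a strictly larger subspace. On the other hand, unit vectors in the range of $X^{k+2}$ satisfy $u^TV^{k+1}u\le e_{k+1}<\eta$. Counting dimensions, we get $\operatorname{rank}X^{k+2}\le\operatorname{rank}X^{k+1}$ for large $k$, with strict inequality after each reset. This is impossible.

**After the last reset.** The iterates now form a run of Algorithm 1 with $\pi_kX^{k+1}\succeq2\lambda Q$. At each step either $X^{k+1}=0$ or $\rho_k\ge2\lambda/\kappa$. So Lemma 2(v) gives $r_k\le Ca_k^2$ and $w_k\le Ca_k$.

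Both cases of Lemma 3 give $\sum d_k<\infty$. Hence $\sum r_k<\infty$ and $(\pi_k)$ is bounded. Cluster points are KKT points by Lemma 3(a), and the rank is eventually constant by (9). By (8) and Lemma 2, for large $k$,

$$R(X^{k+1})\le\|H_kX^{k+1}\|\le C\sqrt{d_k},\qquad|\varepsilon_k|\le Cd_k,\qquad\mathcal L_k-\mathcal L_{k+1}\ge cd_k.$$

In particular $\sum R(X^k)^2<\infty$.

Put $E_k=\mathcal L_k-\lim\mathcal L_k$ and $\ell=\lim\mathcal L_k-\lambda p$. Then $E_{k+1}=f(X^{k+1})-\ell+\varepsilon_k$. The nonzero eigenvalues of $X^{k+1}$ are at least $2\lambda/(1+\sup_j\pi_j)$. If $g$ is semi-algebraic, Lemma 4(b) gives $E_{k+1}^\theta\le C\sqrt{d_k}$, and Lemma 5 with $m_k=1$ gives finite length.

In constraint form, $E_{k+1}=\varepsilon_k\le C(E_k-E_{k+1})$. So $E_k$ and $a_k$ decay geometrically. □

### F. Proof of Theorem 4

Write $x,v$ for the scalar iterates and $[\cdot]_J$ for projection onto an interval $J$. The iteration is

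$$x^+=\Big[\frac{\mu x+\beta-\pi v}{\mu+\alpha v^2}\Big]_{[0,\kappa]},\qquad v^+=\Big[\frac{\mu v+\lambda-\pi x^+}{\mu+\alpha(x^+)^2}\Big]_{[0,1]},\qquad\pi^+=\pi+\alpha x^+v^+.$$

Each iterate depends continuously on $\beta$. Suppose $\pi_k\to\bar\pi<\infty$. By Lemma 3(a), the steps tend to zero and the run converges either to $(0,1)$ with $\bar\pi\ge\beta$, or to $(\kappa,0)$ with $\bar\pi\ge\lambda/\kappa$. Let $S_0$ and $S_1$ be the sets of $\beta>0$ with these two outcomes. We show that both are open and nonempty.

Consider the auxiliary recursion

$$u^+=\max\Big(0,\frac{\mu u+s(\pi^\circ-\pi)}{\mu+\alpha s^2}\Big),\qquad\pi^+=\pi+\alpha su^+,\tag{20}$$

where $s>0$. This is a proximal method of multipliers (Rockafellar 1976). It satisfies $\mu u^+(u^+-u)=su^+(\pi^\circ-\pi^+)$. Hence, for any $\pi^*\ge\pi^\circ$, the quantity $\Psi=\mu u^2+(\pi-\pi^*)^2/\alpha$ obeys

$$\Psi^+-\Psi\le2su^+(\pi^\circ-\pi^*)\le0.$$

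*The set $S_0$.* Let $(x,v,\pi,\beta)$ be close to $(0,1,\bar\pi,\beta_0)$, where $\bar\pi\ge\beta_0\ge0$. Then $x^+$ is small and $v^+=1$. While $v=1$ and $x$ is small, the iteration is (20) with $(u,s,\pi^\circ)=(x,1,\beta)$. Take $\pi^*=\max(\bar\pi,\beta)$. By induction $\Psi$ stays small, so $\pi$ stays bounded, $x$ stays small and $v$ stays equal to $1$. Thus $S_0$ is open. The case $\beta_0=\bar\pi=0$ shows that it contains all small $\beta>0$.

*The set $S_1$.* Let $(x,v,\pi,\beta)$ be close to $(\kappa,0,\bar\pi,\beta_0)$, where $\beta_0>0$ and $\bar\pi\ge\lambda/\kappa$. Then $x^+=\kappa$. The same induction, with $(u,s,\pi^\circ)=(v,\kappa,\lambda/\kappa)$ and $\pi^*=\bar\pi$, shows that $S_1$ is open.

Now run the $(v,\pi)$ updates from $(1,0)$ with $x^+$ fixed at $\kappa$. They do not involve $\beta$. Their multipliers are bounded by some $\hat\pi$, because once $\pi\kappa\ge2\lambda$, the variable $v$ drops by at least a fixed amount per step until it reaches $0$, where it stays. For $\beta\ge\hat\pi+(\mu+\alpha)\kappa$, this is the actual run. So $S_1\ne\emptyset$.

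Since $(0,\infty)$ is connected, some $\beta$ lies in neither set. For this $\beta$ we have $\pi_k\to\infty$. By Lemma 3(b) the rank is eventually constant. It equals $1$, because otherwise $r_k$ would eventually vanish. Hence $x_k>0$ for large $k$, and $v_{k+1}=w_k\to0$.

By Theorem 2(b), $x_k$ converges to $0$ or to $\kappa$. In the second case, Lemma 2(v) would give $\sum r_k<\infty$. So $x_k\to0$.

The first condition in (5) now reads $\rho_kv_k=\beta-\mu(x_{k+1}-x_k)\to\beta$. Thus $0<v_k<1$ for large $k$, and the second condition reads $\rho_kx_{k+1}=\lambda-L_k(v_{k+1}-v_k)\to\lambda$. Therefore

$$r_k\sim\lambda\beta/\pi_k^2,\qquad\pi_{k+1}^3-\pi_k^3\to3\alpha\lambda\beta,\qquad R(x_k)=\beta x_k\sim\lambda\beta/\pi_k.\qquad\square$$

### G. Proof of Proposition 1

Let $\mathcal K=\{X\preceq\kappa I\}$. Every $Z\in N_{\mathcal K}(X)$ satisfies $ZX=\kappa Z$. This proves (a), where $\mathcal D=\mathcal K$.

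The other parts use a standard Sard-type argument; compare Drusvyatskiy, Ioffe, and Lewis (2015). Let $D$ be the closure of $\operatorname{dom}g$. It suffices to show, for $X\in\Omega$ with $z=\mathcal A(X)-b\in D$, that

$$y\in N_D(z),\quad Z\in N_{\mathcal K}(X),\quad(\mathcal A^*y+Z)X=0\quad\Longrightarrow\quad y=0.\tag{21}$$

Indeed, (21) at a feasible point shows that no $y\ne0$ separates $D$ from $\mathcal A(\mathcal K)-b$. So the relative interiors of these sets meet. It follows that $\mathcal D=\{X\in\mathcal K:\mathcal A(X)-b\in D\}$ and $N_{\mathcal D}(X)=\mathcal A^*N_D(z)+N_{\mathcal K}(X)$ (Rockafellar 1970, Theorems 6.5, 6.7, 23.8 and 23.9). Then (21) and $ZX=\kappa Z$ give (T).

(b) Split $\Omega$ and $D$ into finitely many semi-algebraic manifolds $\mathcal M$ and $\mathcal N$. Almost every $b$ is a regular value of all the maps $(X,z)\mapsto\mathcal A(X)-z$ on $\mathcal M\times\mathcal N$. For such $b$, we have $\mathcal A(T_X\mathcal M)+T_z\mathcal N=\mathbb R^m$ at the points in (21). By (18) and the remark on normals preceding it, $y$ is orthogonal to both summands. So $y=0$.

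(c) Split $\{X\in\Omega:X_{11}=I_{n_0}\}$ into finitely many semi-algebraic manifolds $\mathcal M$ on which $\phi(X)=\|\mathcal B(X)-\chi\|_q$ is $C^1$. Exclude the finitely many $\delta$ that are critical values of these restrictions.

In (21), write $y=(Y,y')$ with $Y$ symmetric, so that $\mathcal A^*y=(Y\oplus0)+\mathcal B^*y'$. The matrices $\mathcal A^*y+Z$, $Z$ and $Y\oplus0$ are orthogonal to $T_X\mathcal M$, and hence so is $\mathcal B^*y'$. If $y'\ne0$, then $\phi(X)=\delta$ and a positive multiple of $\mathcal B^*y'$ lies in $\partial\phi(X)$. By the chain rule, $\delta$ would be a critical value. So $y'=0$.

Now $(Y\oplus0)X=-\kappa Z$. By symmetry, $Z=Z_{11}\oplus0$. The identity $ZX=\kappa Z$ gives $Z_{11}=\kappa Z_{11}$, so $Z=0$ because $\kappa>1$. Finally $Y=YX_{11}=0$. □
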